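\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{conv}[theo]{Convention}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Equilibria beyond depth-first search on AND--OR trees:\\
a strict hierarchy and a bound on its width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ito and Suzuki proved that on every AND--OR tree, randomized depth-first algorithms lose nothing by fixing the order of their queries in advance. They deduced that the depth-first complexity $R_{\DF}$ can exceed the zero-error randomized complexity $R$. We study how far this collapse and this separation can be improved. The collapse fails once a subtree may be visited twice: on a family of trees with $n$ leaves, two-visit algorithms beat all randomized fixed-order algorithms, depth-first or not, by a power of $n$. The separation extends to an infinite hierarchy: for each $k$ there are trees on which $k+1$ visits beat $k$ visits by a power of $n$. More generally, forbidding any one finite traversal pattern costs a power of $n$ on some trees. All these gaps are limited, for we prove $R\ge R_{\DF}^{7/8}$ on every AND--OR tree. We also construct trees with $R_{\DF}/R\ge n^{0.016}$. The largest exponent of $R_{\DF}/R$ thus lies in $[0.016,\,0.125]$, where the previously known range was $[0.0101,\,0.2463]$.

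Keywords: AND--OR tree, depth-first algorithm, directional algorithm, randomized complexity, hierarchy theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

An AND--OR tree is a read-once formula with AND and OR gates. An algorithm finds the value of the root by querying leaves, and pays one unit for each query. We follow the setting of Ito and Suzuki \cite{IS24}.

\begin{conv}
Every internal node has at least two children, and the labels AND and OR may be placed arbitrarily. A tree is \emph{alternating} if no internal node has the same label as its parent. The number of leaves is $n$. Values given to some leaves \emph{determine} a node if all their completions give that node the same value. Algorithms use pruning: they never query a leaf that has a determined ancestor, and they halt exactly when the root is determined.
\end{conv}

The \emph{equilibrium} of a class of deterministic algorithms on $T$ is
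\[
\min_{Z}\max_{\omega}\cost(Z,\omega).
\]
Here $Z$ ranges over the distributions on the class, $\omega$ ranges over the assignments to the leaves, and $\cost$ is the expected number of queries. The empty class has equilibrium $\infty$. The class of all algorithms gives the randomized complexity $R(T)$. The \emph{depth-first} algorithms, which stay in a subtree until its root is determined, give $R_{\DF}(T)$.

Saks and Wigderson \cite{SW86} considered the randomized algorithms that draw a random order of the children of the root and evaluate the children independently by algorithms of the same kind. As in \cite{IS24} we call them RDAs, and we write $d(T)$ for their least worst-case cost.

\begin{theo}[{\cite[Corollary 5.1]{IS24}}]\label{theo:IS}
For every AND--OR tree $T$, we have $R_{\DF}(T)=d(T)$.
\end{theo}

Vereshchagin \cite{Ve98} found a tree with $R<d$. By Theorem~\ref{theo:IS}, it also satisfies $R<R_{\DF}$. Amano \cite{Am11} found a family with $d/R=\Omega(n^{0.0101})$, and we know of no larger gap in the literature. In the other direction, Heiman and Wigderson \cite{HW91} proved $R=\Omega(n^{0.51})$, and Ben Daniel \cite{BD26} recently proved the optimal bound $R\ge n^{0.7537\ldots}$. Since $R_{\DF}\le n$, the latter gives $R\ge R_{\DF}^{0.7537}$ and $R_{\DF}/R\le n^{0.2463}$.

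An RDA obeys two restrictions. It never returns to a subtree, and it chooses the order of its queries before it sees any answer. We treat these restrictions separately.

\begin{defi}
Let $k\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item \textbf{($k$-visit)} An algorithm is \emph{$k$-visit} if, on every assignment and for every node $v$, its queries below $v$ form at most $k$ stretches of consecutive queries. The equilibrium of this class is $R^{(k)}(T)$.
\item \textbf{(Fixed-order)} An algorithm is \emph{fixed-order} if it goes through a fixed list of the leaves and skips exactly those that have a determined ancestor. The equilibrium of the fixed-order $k$-visit algorithms is $R^{(k)}_{\fix}(T)$.
\end{enumerate}
\end{defi}

Clearly $R^{(\infty)}=R$. An algorithm that leaves a subtree undetermined must return to it on some assignment, so the $1$-visit algorithms are the depth-first ones. The fixed-order $1$-visit algorithms are the directional algorithms of \cite{IS24}. Theorem~\ref{theo:IS} therefore gives
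\begin{equation}\label{eq:collapse}
R^{(1)}=R^{(1)}_{\fix}=R_{\DF}.
\end{equation}

Fixed-order algorithms are the linear strategies of Greiner, Hayward, Jankowska and Molloy \cite{GHJM06}. They showed that both linear and depth-first strategies can be suboptimal against a given product distribution; see also \cite{SSU18,HKLW22}. Such examples do not separate equilibria, because the given distribution need not be a hardest one.

\subsection{Our goal: The limits of collapse and separation}

Can the depth-first hypothesis in \eqref{eq:collapse} be relaxed? It cannot, even if we allow only one more visit and ask only for equality up to a factor $n^{o(1)}$.

\begin{theo}\label{theo:adaptive}
There are arbitrarily large alternating trees $T$ with
\[
R^{(\infty)}_{\fix}(T)\ge n^{0.001}\,R^{(2)}(T).
\]
\end{theo}

Next we ask whether some restriction on the traversal, milder than depth-first, is harmless. We formalize such restrictions by forbidden patterns.

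\begin{defi}
A \emph{pattern} $\Pi$ is a rooted tree with leaves numbered $1,\dots,m$, where $m\ge2$, in which no node has exactly one child. A sequence $\ell_1,\dots,\ell_m$ of distinct leaves of $T$ has \emph{shape} $\Pi$ if these leaves and their pairwise lowest common ancestors form a tree isomorphic to $\Pi$, with $\ell_i$ corresponding to $i$. An algorithm \emph{avoids} $\Pi$ if on no assignment does a subsequence of its queries have shape $\Pi$. The equilibrium of these algorithms is $R_{\neg\Pi}(T)$.
\end{defi}

\begin{exam}\label{exam:patterns}
A $k$-visit algorithm avoids
\[
\Pi_k=\bigl((1,3,\dots,2k+1),\,2,\,4,\dots,2k\bigr).
\]
For another example, suppose that an algorithm never has $k+1$ disjoint subtrees that it has entered and will query again. Then it avoids $((1,k+2),(2,k+3),\dots,(k+1,2k+2))$.
\end{exam}

\begin{theo}\label{theo:pattern}
Put $\varepsilon_m=8^{-m}/(3m)$.
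\begin{enumerate}
\item For every pattern $\Pi$ with $m$ leaves, there are arbitrarily large alternating trees $T$ with $R_{\neg\Pi}(T)\ge n^{\varepsilon_m}R^{(\infty)}_{\fix}(T)$.
\item For every finite $k\ge1$, there are arbitrarily large alternating trees $T$ with $R^{(k)}(T)\ge n^{\varepsilon_{2k+1}}R^{(k+1)}_{\fix}(T)$.
\end{enumerate}
\end{theo}

All the values $R^{(k)}$ and $R^{(k)}_{\fix}$ lie between $R$ and $R_{\DF}$. Our last theorem improves both known bounds on the width of this interval.

\begin{theo}\label{theo:width}
\hspace{1em}
\begin{enumerate}
\item Every AND--OR tree satisfies $R(T)\ge R_{\DF}(T)^{7/8}$. In particular, $R_{\DF}(T)/R(T)\le n^{1/8}$.
\item There is an infinite family of alternating trees with $R_{\DF}=\Omega(n^{0.8513})$ and $R=O(n^{0.8353})$. Its large members satisfy $R_{\DF}/R\ge n^{0.016}$.
\end{enumerate}
\end{theo}

\subsection{Technical obstacles}

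The natural way to a polynomial separation is to find a gap on a small tree and to iterate that tree. This works for $d$, which obeys an exact recursion \cite{SW86,Am11}. We meet two difficulties.

\begin{description}
\item[(Obstacle 1)] We have no such recursion for algorithms that return to subtrees. They may interleave many copies of the small tree and leave most of them unfinished. Hence a lower bound for evaluating one copy need not survive iteration.
\item[(Obstacle 2)] The lower bound of \cite{SW86} agrees with the recursion for $d$ at balanced gates, but loses at unbalanced ones. The losses can accumulate until the bound is about $\sqrt n$ on a tree of linear complexity \cite{HW91}.
\end{description}

\subsection{Ways to overcome the obstacles}

Our lower bounds hide a decisive leaf at random and compare the cost of a partial computation with its probability of reaching that leaf. The method goes back to Saks and Wigderson \cite{SW86} and Santha \cite{Sa95}. We use it in the form given by Ben Daniel \cite[Sections 3 and 4]{BD26}, from whom we also take the idea of hiding the leaf less often in the cheap child of an unbalanced gate.

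\textbf{Obstacle 1.} In Section~\ref{sec:prelim} we show that the method respects pattern avoidance and fixed orders. In Section~\ref{sec:revisit} we put a wide OR gate between consecutive levels of the iteration. After that, a single inequality on the small tree suffices. For a pattern, the small tree is essentially one conjunction, bracketed according to the pattern, whose inputs have geometrically decreasing costs.

\textbf{Obstacle 2.} In Section~\ref{sec:width} we keep the lower bound proportional to the pair of optimal RDA costs for the root values $0$ and $1$. The factor of proportionality is an explicit function of that pair. It is larger when the two costs are far apart, and this reserve pays for the unbalanced gates.

Section~\ref{sec:remarks} draws some consequences, and Section~\ref{sec:appendix} contains routine verifications.

\section{Definitions and Preliminaries}\label{sec:prelim}

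\subsection{The recursion for RDAs}

Let $d_c(T)$ be the least worst-case cost of an RDA over the assignments with root value $c$. One RDA attains both $d_0$ and $d_1$ (\cite[Lemma 3.1]{SW86}, proved in \cite[Lemma 3.1]{IS24}). Hence $d=\max\{d_0,d_1\}$. The following facts are standard \cite{SW86}, and we prove them in the Appendix. Their duals hold for OR.

\begin{prop}\label{prop:rec}
Let $T$ be the AND of $T_1,\dots,T_K$. For a distribution $\pi$ on the orders of the children, put
\[
L(\pi)=\max_i\Bigl(a_i+\sum_{j\ne i}\Pr\nolimits_\pi[j\text{ precedes }i]\,b_j\Bigr).
\]
\begin{enumerate}
\item Suppose that $T_i$ is evaluated at expected cost at most $a_i$ when its value is $0$, and at most $b_i$ when its value is $1$. Evaluating the children in an independent order drawn from $\pi$ costs at most $L(\pi)$ when $T$ has value $0$, and at most $\sum b_i$ when $T$ has value $1$.
\item If $(a_i,b_i)=(d_0(T_i),d_1(T_i))$, then $d_0(T)=\min_\pi L(\pi)$ and $d_1(T)=\sum b_i$.
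\end{enumerate}
\end{prop}

For $K$ children with the same pair $(a,b)$, the result is $(a+(K-1)b/2,\ Kb)$.

\subsection{Hardness for a class of probes}

We sometimes give a leaf \emph{charges} $(a,b)$. A query to it then costs $a$ if the answer is $0$, and $b$ if the answer is $1$. The default charges are $(1,1)$.

\begin{defi}\label{defi:hard}
\hspace{1em}
\begin{enumerate}
\item \textbf{(Probe)} A \emph{probe} is a deterministic decision tree that never repeats a query. It may stop at any time, and it need not prune. A probe \emph{avoids $\Pi$} in the same sense as an algorithm. A \emph{fixed-order probe} goes through a list of distinct leaves, not necessarily all of them, and skips exactly those that have a determined ancestor.
\item \textbf{(Edge)} An \emph{edge} $e=(e^0,e^1)$ is a pair of assignments that differ at exactly one leaf, such that $e^c$ gives the root the value $c$. That leaf is the \emph{pivot} of $e$. A probe queries the pivot on $e^0$ if and only if it does so on $e^1$. Given a distribution on edges, $\hit(\alpha)$ is the probability that the probe $\alpha$ queries the pivot.
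\item \textbf{(Hardness)} Let $A,B\ge 0$. A tree with charges is \emph{$(A,B)$-hard for a class $\mathcal C$} of probes if it has a distribution on edges such that every $\alpha\in\mathcal C$ satisfies
\[
\E\,\cost(\alpha,e^0)\ge A\cdot\hit(\alpha),\qquad
\E\,\cost(\alpha,e^1)\ge B\cdot\hit(\alpha).
\]
When no class is named, we mean the class of all probes.
\end{enumerate}
\end{defi}

An algorithm always queries the pivot. So if $T$ is $(A,B)$-hard for $\mathcal C$, then the algorithms in $\mathcal C$ have equilibrium at least $\max\{A,B\}$. Hardness is preserved when charges are raised or when $A$ and $B$ are lowered.

\begin{conv}
The letter $\mathcal C$ denotes one of three classes: all probes, the probes that avoid a given pattern, or the fixed-order probes.
\end{conv}

\begin{lemm}\label{lemm:static}
A fixed-order probe skips a listed leaf $\ell$ if and only if the values of all earlier leaves of the list, queried or not, determine an ancestor of $\ell$. In particular, it never skips a listed pivot.
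\end{lemm}

The proof is in the Appendix. For the class of all probes, the next lemma is essentially \cite[Lemma 3.3]{BD26}. We need it for the other two classes as well.

\begin{lemm}\label{lemm:compose}
Let $T$ be obtained from a tree $G$ by substituting $T_i$ for the $i$th leaf. Suppose that each $T_i$ is $(a_i,b_i)$-hard for $\mathcal C$, and that $G$ with charges $(a_i,b_i)$ is $(A,B)$-hard for $\mathcal C$. Then $T$ is $(A,B)$-hard for $\mathcal C$.
\end{lemm}

\begin{proof}
Draw an edge $e$ of $G$ and edges $e_i$ of the $T_i$ independently from the given distributions. For an assignment $x$ to $G$, let $\omega(x)$ assign $e_i^{x_i}$ to each $T_i$. Then $(\omega(e^0),\omega(e^1))$ is an edge of $T$. Its pivot is the pivot of $e_i$, where $i$ is the pivot of $e$.

Let $\alpha\in\mathcal C$ be a probe on $T$. Let $Q(x)$ be the set of $i$ such that $\alpha$ queries the pivot of $e_i$ on $\omega(x)$.

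\medskip\noindent
\textbf{Claim 1.} If the values outside $T_i$ are fixed, then the probe that $\alpha$ induces on $T_i$ belongs to $\mathcal C$.

\medskip
This is clear for the first two classes. Let $\alpha$ be fixed-order. As long as the root of $T_i$ is undetermined, whether a node above it is determined depends only on the leaves outside $T_i$. Cut the list at the first point where its leaves outside $T_i$ determine such a node, if there is such a point. By Lemma~\ref{lemm:static}, the induced probe is the fixed-order probe given by the leaves of $T_i$ before the cut.

\medskip\noindent
\textbf{Claim 2.} If all $e_i$ are fixed, then there is a probe $\beta\in\mathcal C$ on $G$ with two properties. On each $x$ it queries a subset of $Q(x)$. On each edge $e$ it queries the pivot whenever the pivot lies in $Q(e^0)$.

\medskip
For the first two classes, let $\beta$ simulate $\alpha$ on $\omega(x)$ and query $x_i$ when $\alpha$ queries the pivot of $e_i$. A sequence of such pivots has the same shape in $T$ as the corresponding leaves have in $G$. Thus $\beta$ avoids every pattern that $\alpha$ avoids.

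If $\alpha$ is fixed-order, list the indices $i$ whose pivots occur in the list of $\alpha$, in the same order. Let $\beta$ be the fixed-order probe of this list. The second property follows from Lemma~\ref{lemm:static}. For the first, suppose that $\alpha$ skips the listed pivot of $e_i$ because an ancestor $v$ is determined. Flipping this pivot flips all its ancestors in $T_i$, so $v$ is an internal node of $G$. The coordinates of $x$ listed before $i$ fix all earlier leaves in the list of $\alpha$, and hence determine $v$. By Lemma~\ref{lemm:static}, $\beta$ skips $i$.

\medskip
Now let $c\in\{0,1\}$, and let $\kappa_i$ be $a_i$ or $b_i$ according as the $i$th bit of $e^c$ is $0$ or $1$. Condition on everything except $e_i$. By Claim 1 and the hardness of $T_i$, the expected cost inside $T_i$ is at least $\kappa_i\Pr[i\in Q(e^c)]$. We average, sum over $i$, and use the first property in Claim 2:
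\[
\E\,\cost(\alpha,\omega(e^c))\ \ge\ \E\sum_{i\in Q(e^c)}\kappa_i\ \ge\ \E\,\cost(\beta,e^c).
\]
Next condition on all $e_i$. By the hardness of $G$ and the second property, the right-hand side is at least $A\cdot\hit(\alpha)$ if $c=0$, and at least $B\cdot\hit(\alpha)$ if $c=1$.
\end{proof}

\section{Algorithms that return to subtrees}\label{sec:revisit}

In this section we prove Theorems~\ref{theo:pattern} and \ref{theo:adaptive}.

\subsection{Amplification of a finite gap}

A \emph{gadget} is a tree $G$ whose leaves have integer weights $t\ge0$, not all zero. A leaf of weight $t$ has charges $(2t,t)$. Given an integer $M\ge2$, we define trees $F_j$ as follows. The tree $F_0$ is a single leaf. The tree $F_{j+1}$ is obtained from $G$ by replacing each leaf of weight $t>0$ with a \emph{block}, namely the OR of $tM$ copies of $F_j$. Leaves of weight $0$ remain leaves. All queries in $F_j$ have unit cost.

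\begin{lemm}\label{lemm:amplify}
Let $V\ge1$. Suppose that $G$ has at most $V$ leaves of weight $0$, and that
\begin{enumerate}
\item[(a)] a randomized algorithm $Z$ on $G$ has expected charge at most $V$ on every assignment;
\item[(b)] $G$ is $(V',0)$-hard for $\mathcal C$.
\end{enumerate}
Then $F_j$ has a randomized algorithm of cost at most $Y_j=(V(M+3)/2)^j$. This algorithm is $k$-visit if $Z$ is, and fixed-order if $Z$ is. The algorithms in $\mathcal C$ have equilibrium at least $X_j=(V'(M-1)/2)^j$ on $F_j$.
\end{lemm}

\begin{proof}
Both bounds are proved by induction, and the case $j=0$ is clear.

On $F_{j+1}$, run $Z$. When $Z$ asks for a block, evaluate its copies recursively in a uniformly random order until a $1$ is found or none remain. Each copy is evaluated without interruption, so the $k$-visit property is inherited. If $Z$ is fixed-order, we draw all random choices in advance and substitute lists into lists.

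A block of weight $t$ costs at most $tMY_j$ if its value is $0$, and at most $(tM+1)Y_j/2$ otherwise. These amounts are at most $(M+1)Y_j/2$ times its charges. The leaves of weight $0$ add at most $V\le VY_j$. The total is at most $Y_{j+1}$.

For the lower bound we show that $F_j$ is $(X_j,0)$-hard for $\mathcal C$. Consider the OR of $K$ leaves with charges $(X,0)$. Choose the pivot uniformly, and set the other leaves to $0$. A probe that makes $q$ queries on the all-zero assignment has $\hit=q/K$. It pays $qX$ on $e^0$, and its expected cost on $e^1$ is at least
\[
\frac XK\Bigl(\frac{q(q-1)}2+(K-q)q\Bigr)\ge\frac{(K-1)X}2\cdot\frac qK .
\]
Thus this OR is $(KX,(K-1)X/2)$-hard. By Lemma~\ref{lemm:compose}, a block of weight $t$ is $(2t\lambda,t\lambda)$-hard for $\mathcal C$, where $\lambda=(M-1)X_j/2$. A leaf of weight $0$ is trivially $(0,0)$-hard. By (b) and Lemma~\ref{lemm:compose} again, $F_{j+1}$ is $(V'\lambda,0)$-hard for $\mathcal C$.
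\end{proof}

\subsection{Forbidden patterns}

Fix a pattern $\Pi$ with $m$ leaves. Call its leaves $x_1,\dots,x_m$, and give $x_i$ the weight $t_i=2^{m-i}$. Label every internal node with AND. Then replace each internal node $v$ other than the root by $v\vee y_v$, where $y_v$ is a new leaf of weight $0$. Call this gadget $G_\Pi$. The leaves $y_v$ serve only to make the trees $F_j$ alternating. With $V=2^m$, we have
\begin{equation}\label{eq:tie}
2t_j+\sum_{i<j}t_i=V\qquad(1\le j\le m).
\end{equation}

\begin{lemm}\label{lemm:patternupper}
A fixed-order algorithm on $G_\Pi$ pays at most $V$ on every assignment. For $\Pi=\Pi_k$, this algorithm is $(k+1)$-visit.
\end{lemm}

\begin{proof}
Take the list $x_1,\dots,x_m$, and insert each $y_v$ just before the first $x_i$ below $v$. A leaf $x_j$ is queried only if $y_v=0$ has been found for all the nodes $v\vee y_v$ above it. So the first answer $x_j=0$ determines the root. By \eqref{eq:tie}, the total charge is at most $V$. For $\Pi_k$ the list is $y_v,x_1,\dots,x_{2k+1}$, and the leaves below any node form at most $k+1$ stretches of it.
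\end{proof}

\begin{lemm}\label{lemm:patternlower}
$G_\Pi$ is $(V+6\cdot4^{-m},\,0)$-hard for the probes that avoid $\Pi$.
\end{lemm}

\begin{proof}
Put $S=\sum_it_i^2<4^m/3$. Let $e^1$ set every $x_i$ to $1$ and every $y_v$ to $0$. Let the pivot be $x_j$ with probability $p_j=t_j^2/S$.

Let $\alpha$ avoid $\Pi$, and let $Q$ be the set of $i$ such that $\alpha$ queries $x_i$ on $e^1$. We may assume $Q\neq\emptyset$. Write $i\prec j$ if $i\in Q$ and, on $e^1$, the leaf $x_j$ is queried after $x_i$ or not at all. If the pivot is $x_j$, then on $e^0$ the probe pays $t_i$ for every $i\prec j$, and it also pays $2t_j$ if $j\in Q$. By \eqref{eq:tie},
\[
\E\,\cost(\alpha,e^0)-V\cdot\hit(\alpha)\ \ge\ \sum_{i\prec j}p_jt_i-\sum_{j\in Q}\sum_{i<j}p_jt_i .
\]
A pair $i<j$ contributes the following amount to the right-hand side:
\[
\begin{cases}
p_jt_i\ge2/S&\text{if $i\in Q$ and $j\notin Q$},\\
p_it_j-p_jt_i=t_it_j(t_i-t_j)/S\ge2/S&\text{if $j\prec i$},\\
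0&\text{otherwise}.
\end{cases}
\]
If all pairs contribute $0$, then $\alpha$ queries all of $x_1,\dots,x_m$, in this order. That sequence has shape $\Pi$, a contradiction. Hence the sum is at least $2/S\ge6\cdot4^{-m}\,\hit(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:pattern}]
Apply Lemma~\ref{lemm:amplify} to $G_\Pi$ with $M=8^m\ge64$. There are fewer than $m$ leaves of weight $0$, and the total weight is $2^m-1$. Hence $F_j$ has $n\le16^{mj}$ leaves. We have $V'/V=1+6/M$, and
\[
\Bigl(1+\frac6M\Bigr)\frac{M-1}{M+3}\ \ge\ 1+\frac1M\ \ge\ e^{1/(M+1)}\ \ge\ 16^{1/(3M)}=16^{m\varepsilon_m}.
\]
Thus $X_j/Y_j\ge n^{\varepsilon_m}$, which proves (1). For (2), take $\Pi=\Pi_k$ and use Example~\ref{exam:patterns} and the last assertion of Lemma~\ref{lemm:patternupper}.
\end{proof}

\subsection{Fixed-order algorithms}

Consider the gadget
\[
G=((u\wedge w)\vee y)\wedge z,
\]
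where $u,w,y,z$ have weights $5,1,1,3$. After seeing $u=1$, an adaptive algorithm can postpone both $w$ and $y$ and turn to $z$. After seeing $u=0$, it can go to $y$ at once. A fixed order cannot do both.

\begin{lemm}\label{lemm:adaptiveupper}
A randomized $2$-visit algorithm on $G$ has expected charge at most $12$ on every assignment.
\end{lemm}

\begin{proof}
Let $\alpha$ begin with $u$. It continues with the list $y,z$ if $u=0$, and with the list $z,w,y$ if $u=1$. Let $\beta$ follow the list $y,u,z,w$. Both algorithms prune, and both are $2$-visit. Their charges are bounded as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
&$u=0,\ y=0$&$u=0,\ y=1$&$u=1,\ z=0$&$u=1,\ z=1$\\ \hline
$\alpha$&12&17&11&12\\
$\beta$&12&7&13&12\\ \hline
\end{tabular}
\end{center}
Run each of them with probability $1/2$.
\end{proof}

\begin{lemm}\label{lemm:adaptivelower}
$G$ is $(85/7,\,0)$-hard for the fixed-order probes.
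\end{lemm}

\begin{proof}
Write assignments in the order $uwyz$, and put $\omega_1=0101$, $\omega_2=1100$, $\omega_3=0110$. We specify an edge by $e^0$ and its pivot. Choose
\[
(\omega_1,u),\quad(\omega_1,y),\quad(\omega_2,z),\quad(\omega_3,z)
\]
with probabilities $20/35$, $4/35$, $10/35$, $1/35$. A pivot is queried exactly when it is listed.

We first eliminate $w$. It equals $1$ in all three assignments, so it can affect the other queries in only one way. On $\omega_2$, it may cause $y$ to be skipped. In that case $u$ precedes $y$ in the list, and the charge $1$ has been paid for $w$. We therefore obtain a lower bound on the cost as follows. Delete $w$ from the list, and on $\omega_2$ charge only $1$ for $y$ if $u$ precedes $y$. The empty list has $\hit=0$. The other fifteen lists are as follows.
\begin{center}
\begin{tabular}{|l|ccc|c|c|}
\hline
list&$\omega_1$&$\omega_2$&$\omega_3$&$35\times$ expected charge&$35\times\hit$\\ \hline
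$u$&10&5&10&300&20\\
$y$&2&2&1&69&4\\
$z$&3&6&6&138&11\\
$uy$&12&6&11&359&24\\
$yu$&12&7&1&359&24\\
$uz$&13&11&16&438&31\\
$zu$&13&6&6&378&31\\
$yz$&5&8&7&207&15\\
$zy$&5&6&6&186&15\\
$uyz$&12&12&17&425&35\\
$yuz$&12&13&7&425&35\\
$uzy$&15&11&16&486&35\\
$yzu$&15&8&7&447&35\\
$zuy$, $zyu$&15&6&6&426&35\\ \hline
\end{tabular}
\end{center}
In every row, the ratio of the last two entries is at least $425/35=85/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:adaptive}]
Apply Lemma~\ref{lemm:amplify} with $V=12$, $V'=85/7$ and $M=4000$. The tree $F_j$ has $40000^j$ leaves, and
\[
\frac{85}{84}\cdot\frac{3999}{4003}>1.0108>40000^{0.001}.
\]
This gives the inequality for $F_j$. To make $F_j$ alternating, merge the OR gate of each $y$-block with its parent. Merging does not change which unqueried leaves have a determined ancestor. So it changes neither the algorithms nor the fixed-order algorithms, and $2$-visit algorithms remain $2$-visit.
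\end{proof}

\section{The width of the hierarchy}\label{sec:width}

In this section we prove Theorem~\ref{theo:width}, beginning with the example.

\subsection{A larger gap}

The example is again a conjunction with unfavorable brackets. Let $W_0$ be a leaf. Each occurrence of a tree below denotes a fresh copy, and each $\circ$ denotes a fresh leaf. Define
\begin{align*}
H_j&=\text{the OR of $17$ copies of $W_j$},\\
U_j&=H_j\wedge(W_j\vee\circ)\wedge(W_j\vee\circ)\wedge(W_j\vee\circ),\\
W_{j+1}&=(U_j\vee\circ)\wedge(U_j\vee\circ).
\end{align*}
These trees are alternating. Their sizes satisfy $n_{j+1}=40n_j+8$, so $n_j=\Theta(40^j)$.

\begin{proof}[Proof of Theorem~\ref{theo:width} (2)]
Let $(a,b)=(d_0(W_j),d_1(W_j))$. By Proposition~\ref{prop:rec}, the pair of $H_j$ is $(17a,8a+b)$. The pairs of $U_j$ and $U_j\vee\circ$ are at least $(17a,8a+4b)$. Hence
\[
d_0(W_{j+1})\ge21a+2b,\qquad d_1(W_{j+1})\ge16a+8b .
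\]
The largest eigenvalue of this positive system is $(29+\sqrt{297})/2>23.116>40^{0.8513}$. Theorem~\ref{theo:IS} gives the bound on $R_{\DF}$.

Put $C_j=1000\cdot21.78^j$. We show by induction that $W_j$ can be evaluated at cost at most $C_j$ when its value is $0$, and at most $1.162\,C_j$ when its value is $1$. On $W_{j+1}$, first query the eight new leaves $\circ$, with pruning. This costs at most $8\le0.008\,C_j$. What remains is a conjunction of two \emph{heavy} terms $H_j$ and six \emph{light} terms $W_j$. A pruned term counts as a term of value $1$ and cost $0$. In units of $C_j$, the cost bounds are $(17,\,9.162)$ for a heavy term and $(1,\,1.162)$ for a light term.

Ignore the brackets. With probability $39/40$ evaluate the heavy terms first, and otherwise the light terms first. Use a uniformly random order within each kind. By Proposition~\ref{prop:rec} (1), the cost for the root value $0$ is at most the larger of
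\begin{align*}
17+\tfrac12\cdot9.162+\tfrac6{40}\cdot1.162&=21.7553,\\
1+\tfrac52\cdot1.162+\tfrac{39}{40}\cdot2\cdot9.162&=21.7709 .
\end{align*}
For the root value $1$ it is at most $2\cdot9.162+6\cdot1.162=25.296$. After we add $0.008$, these bounds are below $21.78$ and $21.78\cdot1.162$, respectively. This completes the induction. Finally $21.78<40^{0.8353}$. Both comparisons with powers of $40$ are strict, so $R_{\DF}/R\ge n^{0.016}$ for large $j$.
\end{proof}

\subsection{Binary gates}

We turn to the universal bound. From now on $\{i,j\}=\{1,2\}$. For two pairs $(a_1,b_1)$ and $(a_2,b_2)$ of positive numbers, put
\begin{equation}\label{eq:Psi}
\Psi=\frac{a_1b_1+a_2b_2+b_1b_2}{b_1+b_2}=\frac{b_j\,a_j+b_i\,(a_i+b_j)}{b_1+b_2}.
\end{equation}
Call the two pairs \emph{balanced} if $a_j\le a_i+b_j$ for both choices of $j$. By \eqref{eq:Psi}, we then have $a_j\le\Psi\le a_i+b_j$. For a binary AND gate, Proposition~\ref{prop:rec} (2) asks us to minimize $\max\{a_1+(1-q)b_2,\ a_2+qb_1\}$ over $q\in[0,1]$. The resulting pair $(a,b)$ is
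\begin{equation}\label{eq:binary}
b=b_1+b_2,\qquad
a=\begin{cases}\Psi&\text{if the pairs are balanced},\\ a_j&\text{if }a_j>a_i+b_j.\end{cases}
\end{equation}

Call a positive pair $(a,b)$ \emph{admissible} if $a<2b$ and $b<2a$. The operation \eqref{eq:binary} preserves admissibility. Indeed, $a\ge\Psi=\sum_i(b_i/b)(a_i+b_j/2)>b/2$ and $a\le\max_i(a_i+b_j)<2b$.

In the next lemma, (2) is the bound of \cite{SW86}, and (1) is its generalization in \cite[Section 4]{BD26}.

\begin{lemm}\label{lemm:gate}
Consider the AND of two leaves with positive charges $(A_1,B_1)$ and $(A_2,B_2)$. It is $(A,B)$-hard in each of the following cases.
\begin{enumerate}
\item There are $p_1,p_2\ge0$ with $p_1+p_2=1$ such that, for both $i$,
\begin{equation}\label{eq:gate}
p_iB\le B_i,\qquad p_iA\le p_iA_i+p_jB_i,\qquad A\le p_1A_1+p_2A_2+p_jB_i .
\end{equation}
\item $B\le B_1+B_2$ and $A\le\min\{A_1+B_2,\ A_2+B_1,\ \Psi'\}$, where $\Psi'$ is the value of \eqref{eq:Psi} for the charges.
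\end{enumerate}
\end{lemm}

\begin{proof}
Let $e^1=11$, and let leaf $i$ be the pivot with probability $p_i$. The first inequality in \eqref{eq:gate} gives the bound on $e^1$. The second gives the bound on $e^0$ for a probe that queries only $i$ on $11$. The third gives it for a probe that queries $i$ and then $j$. For (2), take $p_i=B_i/(B_1+B_2)$.
\end{proof}

\subsection{The factor of proportionality}

For an admissible pair $(a,b)$, put
\[
N=\max\{a,b\},\qquad r=\frac{\min\{a,b\}}N,\qquad D=N(2r-1)=\min\{2a-b,\ 2b-a\}.
\]
Let $\nu(r)=(r+1/r)/2$ and $\psi(r)=(2r-1)^{1/10}\nu(r)$. We define
\begin{equation}\label{eq:g}
g(a,b)=N^{-1/8}\,\nu(r)=N^{-1/40}D^{-1/10}\,\psi(r).
\end{equation}
The function $\nu$ is convex, decreases on $(0,1]$, and satisfies $\nu(r)=\nu(1/r)\ge1$. The following inequalities are checked in the Appendix.

\begin{lemm}\label{lemm:calculus}
\hspace{1em}
\begin{enumerate}
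\item $\psi$ increases on $(1/2,1]$. In particular, $\psi\le1$ there.
\item $\delta^2(1-2\delta)/(1+2\delta)\le1/40$ for $0\le\delta\le1/2$.
\end{enumerate}
\end{lemm}

\begin{lemm}\label{lemm:mono}
If two admissible pairs satisfy $N'\le N$ and $D'\le D$, then their factors satisfy $g'\ge g$.
\end{lemm}

\begin{proof}
Use the first expression in \eqref{eq:g} if $r'\le r$, and the second if $r'\ge r$.
\end{proof}

For the rest of this section, $(a_1,b_1)$ and $(a_2,b_2)$ are admissible, and $(a,b)$ is given by \eqref{eq:binary}. The symbols $g,N,D$ refer to $(a,b)$, and $g_i,N_i,D_i$ refer to $(a_i,b_i)$. Always $N_i\le N$. It can happen that $g_i<g$ for one child. The next lemma shows that the other child then compensates.

\begin{lemm}\label{lemm:average}
Suppose that the pairs are balanced and that $a<b=1$. Put $r_i=a_i+b_j/2$. Then
\begin{align}
\sum_ib_ig_i&\ge g,\label{eq:avg1}\\
\sum_ib_i(2r_i-a)g_i&\ge ag.\label{eq:avg2}
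\end{align}
\end{lemm}

\begin{proof}
We have $g=\nu(a)$, $a=\sum_ib_ir_i$ and $2r_i-1=2a_i-b_i>0$. Hence the coefficients $b_i(2r_i-a)$ are positive and sum to $a$. Since $N_i\le1$, we also have $g_i\ge1$.

\medskip\noindent
\textbf{Claim.} If $r_i\le1$, then $g_i\ge b_i^{-1/40}\nu(r_i)$.

\medskip
Suppose that $a_i\le b_i$. Then $N_i=b_i$ and $D_i=2r_i-1$. Also $a_i/b_i\ge r_i$, because $r_i-\frac12=b_i(a_i/b_i-\frac12)$. The claim follows from the second expression in \eqref{eq:g} and Lemma~\ref{lemm:calculus} (1).

Suppose that $a_i>b_i$, and put $\rho=b_i/a_i\in(1/2,1)$. The function $\rho(2-\rho)^4$ decreases to $1$ on this interval, so $b_i(2a_i-b_i)^4\ge a_i^5$. Using $\psi(r_i)\le1$, we get
\[
g_i\ge a_i^{-1/8}\ge b_i^{-1/40}(2r_i-1)^{-1/10}\ge b_i^{-1/40}\nu(r_i).
\]
This proves the claim.

\medskip
In all cases $g_i\ge\nu(\min\{r_i,1\})$. The right-hand side is a convex function of $r_i$, so Jensen's inequality gives \eqref{eq:avg1}.

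For \eqref{eq:avg2}, assume that $\delta=r_1-r_2\ge0$. We use the identity
\begin{equation}\label{eq:identity}
\sum_ib_i(2r_i-a)\bigl(\nu(r_i)-\nu(a)\bigr)=b_1b_2\,\delta^2\Bigl(1-\frac1{2r_1r_2}\Bigr).
\end{equation}
It holds for any two positive points $r_i$ and any probability weights $b_i$ with mean $a$. To verify it, expand $\nu$ and substitute $\sum b_ir_i^2=a^2+b_1b_2\delta^2$ and $a\sum b_i/r_i=1+b_1b_2\delta^2/(r_1r_2)$.

\emph{Case 1: $r_1\le1$.} Here $\delta\le1/2$ and $2r_1r_2\ge r_1\ge\frac12+\delta$. By Lemma~\ref{lemm:calculus} (2), the value of \eqref{eq:identity} is at least $-b_1b_2/40$. The claim gives $g_i-\nu(r_i)\ge b_i^{-1/40}-1\ge b_j/40$. Since $a\le r_1$ and $2r_2\ge1$,
\[
\sum_ib_i(2r_i-a)\bigl(g_i-\nu(r_i)\bigr)\ge\frac{b_1b_2}{40}\cdot2(r_1+r_2-a)\ge\frac{b_1b_2}{40}.
\]
Adding this to \eqref{eq:identity} gives \eqref{eq:avg2}.

\emph{Case 2: $r_1>1$.} Here $r_2<a<1$. Apply \eqref{eq:identity} to the points $1$ and $r_2$, with weights proportional to $a-r_2$ and $1-a$. Its right-hand side is nonnegative because $2r_2>1$. Therefore
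\[
\frac{2r_2-a}{a-r_2}\bigl(\nu(r_2)-g\bigr)\ \ge\ \frac{2-a}{1-a}(g-1)\ \ge\ \frac{2r_1-a}{r_1-a}(g-1).
\]
Multiply by $b_2(a-r_2)=b_1(r_1-a)$, and use $g_2\ge\nu(r_2)$ and $g_1\ge1$. We obtain $\sum_ib_i(2r_i-a)(g_i-g)\ge0$, which is \eqref{eq:avg2}.
\end{proof}

\subsection{Proof of the universal bound}

\begin{lemm}\label{lemm:step}
The AND of two leaves with charges $(g_1a_1,g_1b_1)$ and $(g_2a_2,g_2b_2)$ is $(ga,gb)$-hard.
\end{lemm}

\begin{proof}
The function $g$ is homogeneous, so we may multiply all the pairs by a common positive number.

\medskip
\emph{Case 1: the pairs are balanced and $a\ge b$.} Since $a\le a_i+b_j$, we have $D=2b-a\ge2b_i-a_i\ge D_i$. Lemma~\ref{lemm:mono} gives $g_i\ge g$ for both $i$. Lower the charges to $(ga_i,gb_i)$ and apply Lemma~\ref{lemm:gate} (2).

\medskip
\emph{Case 2: the pairs are balanced and $a<b$.} Normalize $b=1$. We check the conditions of Lemma~\ref{lemm:gate} (2). By \eqref{eq:avg1}, $\Gamma:=g_1b_1+g_2b_2\ge g$. By $g_i^2/\Gamma\ge2g_i-\Gamma$ and \eqref{eq:avg2},
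\begin{align*}
\Psi'&=\frac\Gamma2+\sum_ib_i\Bigl(r_i-\frac12\Bigr)\frac{g_i^2}\Gamma\\
&\ge\frac\Gamma2+\sum_ib_i\Bigl(r_i-\frac12\Bigr)(2g_i-\Gamma)
=\sum_ib_i(2r_i-a)g_i\ \ge\ ga .
\end{align*}
It remains to show that $g_ia_i+g_jb_j\ge ga$. If $g_i,g_j\ge g$, this follows from $a\le a_i+b_j$. If $g_i<g$, then
\[
g_ia_i+g_jb_j=\Gamma-g_i(b_i-a_i)\ge g-g\max\{b_i-a_i,0\}=g\min\{a_i+b_j,1\}\ge ga .
\]
If $g_j<g$, then $g_ja_j<ga\le\Psi'$. By \eqref{eq:Psi}, $\Psi'$ is a convex combination of $g_ja_j$ and $g_ia_i+g_jb_j$. So the latter is at least $\Psi'\ge ga$.

\medskip
\emph{Case 3: the pairs are not balanced.} We may assume that $a=a_1=1>a_2+b_1$. Put $s=1-a_2$, so that $b_1<s<1-b_2/2$. We have
\[
2b-a>2b_2-a_2,\qquad 2a-b=2-b_1-b_2>2a_2-b_2 .
\]
Hence $D\ge D_2$, and $g_2\ge g$ by Lemma~\ref{lemm:mono}. Define
\[
p_1=\frac s{s+b_2},\qquad p_2=\frac{b_2}{s+b_2},\qquad\theta=\frac{p_1b}{b_1}=1+\frac{p_2(s-b_1)}{b_1}\ge1 .
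\]
Then $p_1\le(1-b_2/2)/(1+b_2/2)\le e^{-b_2}$. Moreover $g_1=\nu(b_1)$, and $g\le\nu(b)$ because $N\ge1$. The derivative of $\ln(1+t^2)$ is at most $1$, so
\[
\frac{g_1}g\ \ge\ \frac b{b_1}\cdot\frac{1+b_1^2}{1+b^2}\ \ge\ \frac b{b_1}\,e^{-b_2}\ \ge\ \theta .
\]
After we divide by $g$ and lower the charges, it suffices to check \eqref{eq:gate} for
\[
(A_1,B_1)=(\theta,\,p_1b),\qquad(A_2,B_2)=(a_2,b_2),\qquad(A,B)=(1,b).
\]
The first inequality is an equality for $i=1$, and follows from $b\le s+b_2$ for $i=2$. The second follows from $\theta\ge1$ for $i=1$, and is the equality $p_2s=p_1b_2$ for $i=2$. In the third, the right-hand side for $i=2$ is $p_1\theta+p_2\ge1$. For $i=1$ we use $s-p_1b=p_1(s-b_1)$:
\begin{align*}
p_1\theta+p_2a_2+p_2p_1b-1&=p_1(\theta-1)-p_2(s-p_1b)\\
&=p_1p_2(s-b_1)\Bigl(\frac1{b_1}-1\Bigr)\ge0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:width} (1)]
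Split the gates of $T$ into binary gates, and call the result $T'$. The two trees compute the same function. An RDA on $T'$ is a randomized depth-first algorithm on $T$, so $R_{\DF}(T)\le d(T')$.

We claim that every subtree of $T'$ is $(ga,gb)$-hard, where $(a,b)$ is its pair $(d_0,d_1)$ and $g=g(a,b)$. A leaf has the admissible pair $(1,1)$ and $g=1$, so the claim holds for it. At an AND node, apply Lemmas~\ref{lemm:step} and \ref{lemm:compose}. At an OR node, exchange the roles of $0$ and $1$, and note that $g$ is symmetric.

At the root we have $N=d(T')$, and therefore
\[
R(T)\ge gN\ge N^{7/8}\ge R_{\DF}(T)^{7/8}.
\]
The bound on the ratio follows from $R_{\DF}(T)\le n$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

Our results decide every comparison among the equilibria $R^{(k)}$ and $R^{(k)}_{\fix}$. The equality of Ito and Suzuki is the only collapse among them.

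\begin{coro}
Let $X$ and $Y$ be among $R^{(k)}$ and $R^{(k)}_{\fix}$, where $1\le k\le\infty$. Either $X\le Y$ follows from the inclusions of the classes and \eqref{eq:collapse}, or there are $\varepsilon>0$ and arbitrarily large alternating trees with $X\ge n^{\varepsilon}Y$. In all cases, $X\le Y^{8/7}$ on every tree.
\end{coro}

\begin{proof}
Let $X$ allow $k$ visits, and let $Y$ allow $l$ visits. If $k<l$, then $X\ge R^{(k)}$ and $Y\le R^{(k+1)}_{\fix}$, so Theorem~\ref{theo:pattern} (2) applies. If $k\ge l$, then inclusion gives $X\le Y$ unless $X$ is fixed-order and $Y$ is not. In that case \eqref{eq:collapse} gives $X\le Y$ when $l=1$, and Theorem~\ref{theo:adaptive} applies when $l\ge2$. Finally, $X\le R_{\DF}\le R^{8/7}\le Y^{8/7}$.
\end{proof}

The universal bound also holds for algorithms that err.

\begin{coro}
A randomized decision tree that computes an AND--OR tree $T$ with error at most $\eta<1/2$ on every assignment has worst-case expected cost at least $(1-2\eta)R_{\DF}(T)^{7/8}$.
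\end{coro}

\begin{proof}
On every edge, it queries the pivot with probability at least $1-2\eta$. Now use the hardness established in the proof of Theorem~\ref{theo:width} (1).
\end{proof}

We do not claim that any of our exponents is optimal. In particular, the largest exponent of $R_{\DF}/R$ remains undetermined between $0.016$ and $1/8$. It also remains open here whether the largest exponent of $R^{(k)}/R$ decreases exponentially in $k$, as it does in our examples.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition \ref{prop:rec}}

(1) The case of root value $1$ is clear. Otherwise, among the children of value $0$ choose $i$ with the largest $a_i$. In any order, the evaluation stops at a child $l$ of value $0$ that does not come after $i$. The children before $l$ have value $1$ and precede $i$. So the expected cost for this order is at most $a_i$ plus the sum of $b_j$ over the $j$ that precede $i$. Now average over the order.

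(2) For the upper bounds, apply (1) to RDAs that attain both $d_0(T_i)$ and $d_1(T_i)$. For the lower bounds, take any RDA on $T$. Give the value $1$ to all children, or to all children except the $i$th. In each subtree, choose an assignment with the prescribed value that is worst for the RDA used there.

\subsection{Proof of Lemma \ref{lemm:static}}

The ``only if'' part is clear. Conversely, suppose that the answers obtained before $\ell$ determine no ancestor of $\ell$, and let $v$ be an ancestor of $\ell$. Each skipped leaf below $v$ lies below a node determined by these answers. That node is not an ancestor of $\ell$, so it is a proper descendant of $v$. Given the answers, the value of $v$ therefore does not depend on the skipped leaves. Thus $v$ remains undetermined when their values are added.

For the last assertion, note that flipping a pivot flips all its ancestors. So the other leaves cannot determine any of them.

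\subsection{Proof of Lemma \ref{lemm:calculus}}

(1) We have
\[
\frac{\psi'(r)}{\psi(r)}=\frac1{5(2r-1)}-\frac{1-r^2}{r(1+r^2)}
=\frac{11r^3-5r^2-9r+5}{5r(2r-1)(1+r^2)}.
\]
With $t=r-0.7\ge-0.2$, the numerator equals
\[
0.023+0.17t+(18.1+11t)t^2\ \ge\ 0.023+0.17t+15t^2 .
\]
The last quadratic has negative discriminant, so it is positive.

(2) For $0\le\delta\le1/2$,
\[
(1+2\delta)-40\delta^2(1-2\delta)=80(\delta-0.3)^2(\delta+0.1)+(0.28-0.4\delta)>0 .
\]

\end{document}
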